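# Robustness of Time-Varying Opinion Dynamics to Relative Errors: A Graph-Theoretic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the weights of a time-varying Friedkin–Johnsen (TVFJ) model must be known in order to predict its stability and long-run opinions, when no convergence rate is assumed. Errors are relative and at most $1/2$, so they rescale existing ties and create no new ones. An agent is *private* if whoever listens to it is heard back with comparable weight and keeps a self-weight bounded below. Other agents are *public*. From the trust graph we compute an integer $m$ that is at most the largest number of public agents in a strongly connected component, however many private agents there are. We prove that: (i) errors of size $O(\log^{-m}t)$ preserve *asymptotic stability*; (ii) errors of size $o(\log^{-m}t)$ preserve the *$\omega$-limit set* of a stable system; and (iii) for $m\ge1$ and nonincreasing error bounds, both conditions are *necessary* in the worst case, provided that the public agents of a component attaining $m$ are strongly connected among themselves. This proviso holds for complete trust graphs and, when all agents are public, for every trust graph. Without any proviso, stability always withstands errors of constant size if and only if $m=0$. The constants in our bounds depend on the number of agents.

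## I. Introduction

Influence weights in a social network are estimated from data, and the network keeps changing while they are estimated. A prediction about long-run opinions is therefore useful only if it survives errors in the weights.

Abedinzadeh and Akyol [1] study this issue for the TVFJ model of [2]. They certify stability through defected temporal graphs (DTGs), introduce a trust-based Friedkin–Johnsen (TBFJ) model, and show that exponential stability persists under small additive perturbations. Their margin is exponentially small in the length of the DTG windows, and it does not apply to systems that are only asymptotically stable. They list broader uncertainty models as a direction for further study.

For additive errors, asymptotic stability has little tolerance. A single agent with susceptibility $1-\delta[t]$ is stable whenever $\sum_t\delta[t]=\infty$, and an error of size $\delta[t]$ removes its stubbornness. Misjudging the positive entries of a trust matrix has a different effect: it multiplies each weight by a factor close to one and leaves the temporal graph intact.

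We show that such relative errors need only decay like a power of $\log t$, however slowly the system converges. The power is controlled by the agents who can be heard without listening back. A network of two-way conversations with $k$ such agents tolerates errors of order $\log^{-k}t$, regardless of its size.

The proof follows a random temporal path backward in time. The opinions met along the path form a martingale, whose expected total variation bounds the sensitivity of the system. Averaged quantiles of this martingale give curves of bounded variation that pass through the opinions of public agents. Away from such a curve there is one public agent fewer, and summing over dyadic distances from the curve costs one logarithm.

**Related Work.** Summable additive errors preserve the ergodic behavior of averaging dynamics [3]. Relative perturbations of time-invariant Markov chains are treated in [4], [5]. Fully reciprocal networks, which have $m=0$, are studied in [6], [7], and our Lemma 1 is a variant of the lower bound on absolute probabilities in [7].

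The closest quantitative results concern the coin problem. Cover [8] showed that a time-varying finite memory can eventually distinguish any two coins. Brody and Verbin [9] and Steinberger [10] showed that a memory with $w$ states amplifies a bias over $T$ steps by at most a power of $\log T$. The sharp power is $w-2$; see also [11], [12]. Applying that theorem on successive windows gives a sufficient condition for robustness, but with an exponent that grows with the total number of agents and with an additional $\log\log t$ loss. Our bound removes both, by a different argument.

Three ideas are adapted from earlier work. The potential in Lemma 2 is a weighted form of the pairwise-distance potential in [13]. Comparing a finite-valued martingale with a deterministic curve goes back to Sonin's barriers [14]. The amplification in Section VII is the alternating AND–OR construction of [15], [9].

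**Contributions.**

- A perturbation bound that is uniform in the time horizon, with a logarithmic exponent $m$ read from the trust graph (Theorems 1 and 2).
- Preservation of stability under $O(\log^{-m}t)$ relative errors, and of the $\omega$-limit set of a stable system under $o(\log^{-m}t)$ relative errors (Theorem 3).
- Sufficient conditions for the robustness of consensus and of semi-periodic networks (Corollaries 1 and 2).
- TBFJ counterexamples showing that, for $m\ge1$ and nonincreasing error bounds, both thresholds are exact when the relevant public agents are strongly connected (Theorem 4 and Corollary 3).

**Organization.** Sections II and III fix the notation and the model. Section IV defines the exponent. Section V bounds the variation along temporal paths, and Section VI derives the robustness results. Section VII proves sharpness, and Section VIII concludes.

## II. Preliminaries and Notation

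Vectors are bold. We use $\|\mathbf x\|=\max_i|x_i|$ and $\|A\|=\max_i\sum_j|a_{ij}|$. The symbol $\log$ denotes the base-two logarithm, and $\ln$ the natural one. Time intervals consist of integers.

The letter $K$ denotes a finite constant that may change from line to line. It depends only on the number of agents $n$ and on the parameters $\kappa,\epsilon$ of Assumption 1.

## III. Opinion Dynamics Model

The agents $\mathcal V=\{1,\dots,n\}$ have expressed opinions $\mathbf x[t]\in[0,1]^n$ and innate opinions $\mathbf s\in[0,1]^n$. The TVFJ model is
$$
\mathbf x[t+1]=P[t]\mathbf x[t]+D[t]\mathbf s,\qquad P[t]=\Lambda[t]W[t],\quad D[t]=I-\Lambda[t], \tag{1}
$$
where $W[t]$ is row-stochastic and $\Lambda[t]$ is diagonal with entries $\lambda_i[t]\in[0,1]$.

Put $\Phi(t,\tau)=P[t-1]\cdots P[\tau]$. The system is *asymptotically stable* (AS) if $\|\Phi(t,\tau)\|\to0$ as $t\to\infty$ for every $\tau$. The *$\omega$-limit set* is the set of accumulation points of $\mathbf x[t]$. For an AS system it does not depend on $\mathbf x[0]$.

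**Definition 1 (Trust-Based Dynamics [1]).** Fix a row-stochastic trust matrix $\hat W$. At time $t$, agent $i$ listens to a set $\mathcal N_i[t]$, with weights proportional to $\hat w_{ij}$, and has susceptibility $f_i(\mathcal N_i[t])$. An agent with $\mathcal N_i[t]=\emptyset$ is *isolated*. It has $\lambda_i[t]=0$, and we set $w_{ii}[t]=1$ by convention.

**Definition 2 (Relative Perturbation).** Let $\delta[t]\in[0,1/2]$. A *$\delta$-perturbation* of (1) is a TVFJ system with the same $\mathbf s$ whose matrices $\tilde P[t],\tilde D[t]$ satisfy
$$
|\tilde p_{ij}[t]-p_{ij}[t]|\le\delta[t]\,p_{ij}[t],\qquad |\tilde d_i[t]-d_i[t]|\le\delta[t]\,d_i[t].
$$
Its state and transition matrix are denoted by $\tilde{\mathbf x}$ and $\tilde\Phi$.

**Remark 1.** In a TBFJ model, the entries of $P[t]$ and $D[t]$ take finitely many values. Every small additive error that preserves their zero pattern is therefore a relative error of the same order.

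## IV. Temporal Network Structure

**Definition 3 (Structure and Exponent).** A *structure* consists of:

- a directed trust graph $\mathcal G$ on $\mathcal V$, where an arc $i\to j$ means that $i$ may listen to $j\ne i$;
- a possibly empty set $\mathcal S$ of strictly stubborn agents;
- a division of the agents into *public* and *private* ones.

A *chamber* is a strongly connected component of $\mathcal G-\mathcal S$. Within a chamber, every arc into a private agent is required to have its reverse arc in $\mathcal G$. If chamber $C$ has $k_C$ public agents, the *exponent* of the structure is
$$
m=\max_C\ \min\{k_C,\ |C|-1\}, \tag{2}
$$
with $m=0$ if there is no chamber.

**Assumption 1.** There are $\kappa,\epsilon\in(0,1]$ such that, for all $t$:

1. For $i\ne j$, $w_{ij}[t]>0$ only if $i\to j$ is an arc.
2. $\lambda_i[t]\le1-\epsilon$ for $i\in\mathcal S$.
3. If $h$ is private, $i\ne h$ lies in the same chamber, and $w_{ih}[t]>0$, then $w_{hi}[t]\ge\kappa\,w_{ih}[t]$ and $w_{ii}[t]\ge\kappa$.

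Systems satisfying Assumption 1 are called *admissible*. The assumption is in force through Section VI. It requires neither temporal connectivity nor a lower bound on the positive off-diagonal weights.

**Example 1.** Every TVFJ system is admissible for the complete graph with all agents public and $\mathcal S=\emptyset$, which gives $m=n-1$. An acyclic trust graph has $m=0$. A network of mutual friendships with $k$ public accounts has $m\le k$.

We now describe the random temporal path. Fix a solution of (1) on $[\tau,t]$, and put $T=t-\tau$. The *backward walk* $Z_0,\dots,Z_T$ is a Markov chain on $\mathcal V$ together with absorbing states $i^*$, $i\in\mathcal V$. At step $u$, with $k=t-1-u$, it moves from $i$ to $j$ with probability $p_{ij}[k]$, and to $i^*$ with probability $d_i[k]$.

The *value* of the node $(i,u)$ is $x_i[t-u]$, and the value of $(i^*,u)$ is $s_i$. By (1), the value $M_u$ of $(Z_u,u)$ is a martingale in $[0,1]$.

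**Lemma 1.** *Let $c=(\kappa^2/2)^n/n$, and fix a chamber $C$.*

*(i) Start the walk at a public agent of $C$ at time $u_0$. For each $u\ge u_0$, with probability at least $c$, it has left $C$ by time $u$ or is at a public agent at time $u$.*

*(ii) Let $R_u$ be the stochastic matrix on the private agents of $C$ whose off-diagonal entries are those of $W[t-1-u]$. If $\mu_0$ is uniform and $\mu_{u+1}=\mu_uR_u$, then all entries of all $\mu_u$ are at least $c$.*

*Proof.* Consider a distribution $\mu_u$ evolving under stochastic matrices on $N$ states, and a set $\mathcal B$ of states. Suppose that each matrix $R$ satisfies $R_{hi}\ge\kappa R_{ih}$ and $R_{ii}\ge\kappa$ whenever $h\notin\mathcal B$, $i\ne h$ and $R_{ih}>0$. Suppose also that $\mu_0(I)\ge a$ for every nonempty $I\supseteq\mathcal B$. We claim that, for all such $I$ and all $u$,
$$
\mu_u(I)\ge b_I:=a(\kappa^2/2)^{N-|I|}.
$$

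Assume the claim at time $u$. Each state in $I$ keeps at least a fraction $\kappa$ of its mass in $I$, which settles the case $\mu_u(I)\ge b_I/\kappa$. Otherwise, for $h\notin I$ and $i\in I$, the bound for $I\cup\{h\}$ gives
$$
\mu_u(h)\ge 2b_I/\kappa^2-b_I/\kappa\ge b_I/\kappa^2\ge\mu_u(i)/\kappa .
$$
Thus $\mu_u(h)R_{hi}\ge\mu_u(i)R_{ih}$, and the mass of $I$ does not decrease. This proves the claim.

For (ii), take $\mathcal B=\emptyset$ and $a=1/n$. For (i), merge everything outside $C$ into one absorbing state. Split each step into absorption according to $\Lambda$, followed by a move according to $W$. Take $a=1$, and let $\mathcal B$ consist of the absorbing state and the public agents of $C$. ∎

## V. Variation of Opinions along Temporal Paths

For $j\ge0$, let $J_j$ be the interval of steps $u\in[0,T)$ with $2^j\le\log(T-u+1)<2^{j+1}$. Put $\eta_u=2^{-j}$ on $J_j$, and note that $|J_j|\le2^{2^{j+1}}$.

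Fix a chamber $C$. A *domain of width $\rho>0$* is a set $\mathcal D\subseteq C\times[0,T)$ of nodes whose values lie in an interval of length $\rho$. Start the walk at a node of $\mathcal D$ at time $u_0$, and let $\zeta\le T$ be its first exit time from $\mathcal D$. For a set $U$ of times, define
$$
V_r(\mathcal D,U)=\mathbb E\sum_{u\in U,\ u_0\le u<\zeta}\eta_u^{\,r}\,|M_{u+1}-M_u|,
\qquad
\sigma=\rho+\mathbb E|M_\zeta-M_{u_0}|.
$$
We call $\sigma$ the *size* of the walk in $\mathcal D$.

We will cover the steps counted in $V_r$ by a random number $N$ of successive *phases*. Each phase runs from a stopping time until the exit from a subdomain of $\mathcal D$ chosen at that time. Across a phase, $M$ changes by at most $\rho$, except that the last change may be as large as $\rho+|M_\zeta-M_{u_0}|$. Hence, by the Markov property, if each phase contributes at most $K$ times its own size, then
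$$
V_r(\mathcal D,U)\le K(2\,\mathbb EN+1)\,\sigma. \tag{3}
$$

**Lemma 2.** *If $\mathcal D$ contains only nodes of private agents, then $V_0(\mathcal D,U)\le K\sigma$ for every $U$.*

*Proof.* Put
$$
\pi_u(i)=\mathbb P(Z_u=i,\ \zeta>u),\quad e_u=\mathbb P(\zeta=u+1),\quad b_u=\mathbb E\big[|M_{u+1}-M_u|;\ \zeta=u+1\big].
$$
Then $\sum_ue_u=1$ and $\sum_ub_u\le\sigma$.

Take $R_u,\mu_u$ from Lemma 1(ii). The probability of each transition that stays in $\mathcal D$ is at most the corresponding entry of $R_u$, so $\pi_{u+1}\le\pi_uR_u$. Let $g_u=\pi_u/\mu_u$. For every private $i\in C$, let $f_u(i)$ be the value of $(i,u)$, clipped to the interval of length $\rho$.

Let $Y,Y'$ be independent chains with transition matrices $R_u$ and marginals $\mu_u$. Define
$$
G_u=\min\{g_u(Y_u),g_u(Y'_u)\},\quad F_u=|f_u(Y_u)-f_u(Y'_u)|,\quad \Psi_u=\mathbb E[G_uF_u]\in[0,\rho].
$$
We bound $\mathbb E[G_uF_{u+1}]$ from both sides.

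The conditional mean of $g_u(Y_u)$ given $Y_{u+1}$ is $(\pi_uR_u/\mu_{u+1})(Y_{u+1})$. It exceeds $g_{u+1}(Y_{u+1})$ by a nonnegative amount with mean $e_u$. Concavity of the minimum gives
$$
\mathbb E[G_uF_{u+1}]\le\Psi_{u+1}+2\rho e_u. \tag{4}
$$

Next, put
$$
a_u(i)=\sum_jR_u(i,j)\big(f_{u+1}(j)-f_u(i)\big),\qquad v_u(i)=\sum_jR_u(i,j)\big|f_{u+1}(j)-f_u(i)\big|.
$$
Given $Y_u=i$ and $Y'_u=i'$, Jensen's inequality bounds the mean of $F_{u+1}$ below by $F_u-|a_u(i)|-|a_u(i')|$. If $i=i'$, then $F_u=0$, and averaging over $Y'_{u+1}$ first gives the lower bound $v_u(i)-|a_u(i)|$. Since $\mu_u(i)^2g_u(i)\ge c\,\pi_u(i)$, we obtain
$$
\mathbb E[G_uF_{u+1}]\ge\Psi_u+c\sum_i\pi_u(i)v_u(i)-2\sum_i\pi_u(i)|a_u(i)|. \tag{5}
$$

Split $a_u(i)$ into the transitions of the walk that stay in $\mathcal D$ and the remainder of the row of $R_u$. By the martingale property, the first part is minus the contribution of the exiting transitions to the mean increment of $M$. The remainder has total weight equal to the exit probability. Therefore $\sum_i\pi_u(i)|a_u(i)|\le b_u+\rho e_u$.

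Combining (4) and (5) and summing over $u$ gives $c\sum_{u,i}\pi_u(i)v_u(i)\le7\sigma$. Finally, $V_0\le\sum_{u,i}\pi_u(i)v_u(i)+\sum_ub_u$. ∎

The next lemma shows that each public agent costs at most one logarithm.

**Lemma 3.** *Let $0\le r\le n$. Suppose that at each time in $U$, the domain $\mathcal D$ has at most $r$ public nodes, or at most $r+1$ if all agents of $C$ are public. Then $V_r(\mathcal D,U)\le K\sigma$.*

*Proof.* We use induction on $r$.

*Step 1: the case $r=0$.* Suppose first that $C$ has a private agent. Begin a phase at the first time in $U$, before $\zeta$, that is not yet covered. End it when the walk leaves the private part of $\mathcal D$. Lemma 2 applies to each phase.

A phase that ends before $\zeta$ ends at a public node. By Lemma 1(i), with probability at least $c$, the walk has then left $\mathcal D$ by the next time in $U$. Thus $\mathbb EN\le1/c$, and (3) applies.

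Suppose now that all agents of $C$ are public. For $u\in U$, let $u'$ be the next time in $U\cup\{T\}$, and condition on $\zeta>u$. The increment $M_{u'\wedge\zeta}-M_u$ has mean zero and is constant on $\{\zeta>u'\}$. Hence
$$
\mathbb E|M_{u+1}-M_u|\le\mathbb E|M_{u'\wedge\zeta}-M_u|\le2\,\mathbb E\big[|M_\zeta-M_u|;\ \zeta\le u'\big].
$$
Removing the conditioning and summing over $u$ gives $V_0\le2\sigma$.

*Step 2: reduction to one phase.* Let $r\ge1$. From a private node, run a phase until the walk leaves the private part of $\mathcal D$, and use Lemma 2. From a public node, let $u_1$ be the first time by which the walk from that node has left $\mathcal D$ with probability at least $c/2$. Run that phase until $u_1\wedge\zeta$.

Each phase of the second kind is the last one with probability at least $c/2$, so $\mathbb EN\le1+4/c$. By (3), it suffices to treat one such phase.

We therefore assume that the walk starts at a public node and that $\mathcal D$ has been cut off at $u_1$. We also stop $M$ at $\zeta$. By Lemma 1(i), for every $u\in[u_0,u_1)$, the walk is still in $\mathcal D$ and at a public node with probability at least $c/2$. So the law of $M_u$ has an atom of mass at least $c/(2n)$ at the value of a public node of $\mathcal D$ at time $u$.

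*Step 3: curves through public nodes.* Let $L_u(p)$ be the integral over $[0,p]$ of the quantile function of $M_u$. The identity
$$
L_u(p)=\sup_y\big\{py-\mathbb E(y-M_u)^+\big\}
$$
shows that $L_u(p)$ is nonincreasing in $u$. Since $M_{u_0}$ is constant, its total decrease is at most $\mathbb E|M_{u_1}-M_{u_0}|\le\sigma$.

With $N_0=\lceil4n/c\rceil$, define the deterministic sequences
$$
Q^a_u=N_0\Big(L_u\big(\tfrac a{N_0}\big)-L_u\big(\tfrac{a-1}{N_0}\big)\Big),\qquad a=1,\dots,N_0.
$$
Each has total variation at most $2N_0\sigma$.

The atom from Step 2 occupies a quantile interval of length at least $2/N_0$, which contains one of the cells $((a-1)/N_0,a/N_0)$. Thus at each time in $[u_0,u_1)$, some $Q^a_u$ equals the value of a public node of $\mathcal D$. Let $U_a$ be the set of times in $U$ at which this holds for the index $a$. It suffices to bound $V_r(\mathcal D,U_a)$ for a fixed $a$.

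Write $Q=Q^a$, and set
$$
X_u=M_u-Q_u,\qquad A_u=\sum_{u_0\le v<u}|Q_{v+1}-Q_v|,\qquad \Gamma_u=\mathbb E|X_u|+2A_u.
$$
Let $\mathcal F_u$ be the history of the walk, and put $\ell_u=\mathbb E[\,|M_{u+1}-Q_u|\mid\mathcal F_u]-|X_u|\ge0$. Then
$$
\Gamma_{u+1}-\Gamma_u\ge\mathbb E\ell_u+A_{u+1}-A_u,\qquad \Gamma_{u_0}=0,\qquad \Gamma_{u_1}\le(1+6N_0)\sigma. \tag{6}
$$

Fix $j$ such that $J_j\cap[u_0,u_1)=[v_0,v_1)$ is nonempty. Put $\gamma_j=\Gamma_{v_1}-\Gamma_{v_0}$ and $L=2^{j+2}$. By (6), $\sum_j\gamma_j\le K\sigma$.

*Step 4: steps close to the curve.* We have $\mathbb E[\,|M_{u+1}-M_u|\mid\mathcal F_u]\le\ell_u+2|X_u|$. Hence the steps in $[v_0,v_1)$ with $|X_u|\le\rho2^{-L}$ contribute at most
$$
\gamma_j+2\rho\,|J_j|\,2^{-L}\le\gamma_j+2^{-j}\rho. \tag{7}
$$

*Step 5: the remaining steps.* For $u\in U_a$ with $u<\zeta$, we have $|X_u|\le\rho$. Each remaining step therefore satisfies $y<|X_u|\le2y$ for some $y=\rho2^{-l}$ with $1\le l\le L$. Fix such a $y$.

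Begin a *sojourn* at the first uncovered time $\alpha\in U_a\cap[v_0,v_1)$ with $\alpha<\zeta$ and $y<|X_\alpha|\le2y$. Let $\mathcal D'$ consist of the nodes of $\mathcal D$ whose value is within $y/2$ of $M_\alpha$ and whose time $u\in[\alpha,v_1)$ satisfies $A_u-A_\alpha\le y/2$. End the sojourn at the exit time $\beta$ from $\mathcal D'$, put $d=M_\beta-M_\alpha$, and repeat.

No node of $\mathcal D'$ at time $u$ has value $Q_u$. Thus $\mathcal D'$ omits a public node of $\mathcal D$ at every time in $U_a$. It has width $y$, and $\eta_u^r=2^{-j}\eta_u^{r-1}$ on $J_j$. By the induction hypothesis, the sojourns together contribute at most
$$
K2^{-j}\,\mathbb E\sum_{\text{sojourns}}(y+|d|). \tag{8}
$$

To bound this sum, let $H(z)=\sqrt{z^2+y^2}$. This function is convex and $1$-Lipschitz, so $H(X_u)+A_u$ is a submartingale. Since $|z|\le H(z)\le|z|+y$, its mean increases by at most $y+\gamma_j$ over $[v_0,v_1]$.

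Across a sojourn, the submartingale increases by at least $H(X_\alpha+d)-H(X_\alpha)$, and $\mathbb E[d\mid\mathcal F_\alpha]=0$. By scaling and strict convexity, there is an absolute constant $c_0>0$ such that
$$
H(z+d)-H(z)-H'(z)d\ge c_0\,|d|\,\mathbf 1\{|d|>y/2\}\qquad\text{for }|z|\le2y.
$$
The sojourns are disjoint intervals between stopping times, so
$$
\mathbb E\sum_{\text{sojourns}}|d|\,\mathbf 1\{|d|>y/2\}\le(y+\gamma_j)/c_0.
$$

A sojourn with $|d|\le y/2$ either has $A_\beta-A_\alpha>y/2$, or ends at $\zeta$ or $v_1$. By (6), the first case occurs at most $2\gamma_j/y$ times. The second occurs at most once. Hence (8) is at most $K2^{-j}(y+\gamma_j)$.

Summing over the $L=2^{j+2}$ values of $y$ and adding (7) gives $K(2^{-j}\rho+\gamma_j)$. Summing over $j$ gives $K\sigma$. ∎

**Theorem 1.** *For every admissible system, every horizon $T$ and every starting agent,*
$$
\sum_{u=0}^{T-1}\frac{\mathbb E|M_{u+1}-M_u|}{\log^m(T-u+1)}\le K.
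$$

*Proof.* We have $1/\log(T-u+1)\le\eta_u\le1$. A stay in a chamber $C$ is a walk in the domain $C\times[0,T)$, of size at most $2$. By (2), Lemma 3 applies to it with $r=m$.

Each step taken from $\mathcal S$ leads to absorption with probability at least $\epsilon$, so the expected number of such steps is at most $1/\epsilon$. Before, between and after these steps, the walk stays in at most $n$ chambers in succession. Adding the contributions proves the bound. ∎

## VI. Robustness of Stability and of $\omega$-Limit Sets

**Theorem 2.** *Consider an admissible system and a $\delta$-perturbation with $\tilde{\mathbf x}[\tau]=\mathbf x[\tau]$. For all $t>\tau$,*
$$
\|\tilde{\mathbf x}[t]-\mathbf x[t]\|\le K\max_{\tau\le k<t}\ \delta[k]\log^m(k-\tau+2). \tag{9}
$$
*The same bound holds for $\big|\,\|\tilde\Phi(t,\tau)\|-\|\Phi(t,\tau)\|\,\big|$.*

*Proof.* For $\theta\in[0,1]$, let $P^\theta=P+\theta(\tilde P-P)$ and $D^\theta=D+\theta(\tilde D-D)$. Let $\mathbf x^\theta$ be the corresponding solution from $\mathbf x[\tau]$.

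Define $W^\theta$ by normalizing the nonzero rows of $P^\theta$ and keeping the other rows of $W$. Its entries are within a factor $3$ of those of $W$. The interpolated system is therefore admissible with parameters $\kappa/9$ and $\epsilon/2$.

Differentiating (1) gives $\partial_\theta\mathbf x^\theta[t]=\sum_{k=\tau}^{t-1}\Phi^\theta(t,k+1)\mathbf e[k]$. The errors in each row sum to zero, so
$$
e_j[k]=\sum_l(\tilde p_{jl}[k]-p_{jl}[k])\big(x^\theta_l[k]-x^\theta_j[k+1]\big)+(\tilde d_j[k]-d_j[k])\big(s_j-x^\theta_j[k+1]\big).
$$
Moreover, $|\tilde p_{jl}-p_{jl}|\le2\delta\,p^\theta_{jl}$ and $|\tilde d_j-d_j|\le2\delta\,d^\theta_j$.

Consider the backward walk of the interpolated system from agent $i$. With $u=t-1-k$, we have $\Phi^\theta_{ij}(t,k+1)=\mathbb P(Z_u=j)$ and $T-u+1=k-\tau+2$. Theorem 1 gives
$$
|\partial_\theta x_i^\theta[t]|\le2\sum_k\delta[k]\,\mathbb E|M_{u+1}-M_u|\le K\max_{\tau\le k<t}\delta[k]\log^m(k-\tau+2). \tag{10}
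$$
Integrating over $\theta$ proves (9).

For the last assertion, take $\mathbf s=\mathbf 0$ and $\mathbf x[\tau]=\mathbf 1$. Then $\|\mathbf x^\theta[t]\|=\|\Phi^\theta(t,\tau)\|$. ∎

**Theorem 3.** *Consider an admissible system and a $\delta$-perturbation such that*
$$
\Delta:=\limsup_{t\to\infty}\ \delta[t]\log^mt<\infty .
$$

*(i) The perturbed system is AS if and only if the nominal system is AS.*

*(ii) In that case, $\limsup_t\|\tilde{\mathbf x}[t]-\mathbf x[t]\|\le K\Delta$ for all initial states. In particular, the two $\omega$-limit sets coincide if $\Delta=0$.*

*Proof.* (i) For any TVFJ system, $\|\Phi(t,\tau)\|$ is nonincreasing in $t$ and nondecreasing in $\tau$. Put $g_\tau=\lim_t\|\Phi(t,\tau)\|$ and $g=\lim_\tau g_\tau$. The system is AS exactly when $g=0$.

For $\tau'>\tau$, submultiplicativity gives $g_\tau\le g_{\tau'}\|\Phi(\tau',\tau)\|$. Letting $\tau'\to\infty$ yields $g_\tau\le g\,g_\tau$. Hence $g\in\{0,1\}$.

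Let $g(\theta)$ be this quantity for the interpolated system. By (10), $|g(\theta)-g(\theta')|\le K\Delta|\theta-\theta'|$. A continuous function from $[0,1]$ to $\{0,1\}$ is constant, so $g(0)=g(1)$.

(ii) Fix $\tau$, and let $\hat{\mathbf x}$ be the nominal solution with $\hat{\mathbf x}[\tau]=\tilde{\mathbf x}[\tau]$. Stability gives $\hat{\mathbf x}[t]-\mathbf x[t]\to\mathbf 0$. Theorem 2 gives
$$
\|\tilde{\mathbf x}[t]-\hat{\mathbf x}[t]\|\le K\sup_{k\ge\tau}\delta[k]\log^m(k+2).
$$
Let $t\to\infty$, and then $\tau\to\infty$. ∎

**Remark 2.** Part (i) does not require $\Delta$ to be small. By Example 1, relative errors of order $t^{-a}$, for any $a>0$, preserve the stability and the $\omega$-limit set of every AS TVFJ system. The errors may also depend on the opinions, since part (ii) applies to whichever sequence of errors a trajectory produces.

**Corollary 1.** *Suppose that $\Lambda[t]\equiv I$ and $\Delta<\infty$. The perturbed system reaches consensus from every initial time and state if and only if the nominal system does.*

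*Proof.* In the proof of Theorem 3(i), replace $\|\Phi\|$ by Dobrushin's coefficient
$$
\max_{\mathbf x\in[0,1]^n}\ \max_{i,j}\big((\Phi\mathbf x)_i-(\Phi\mathbf x)_j\big).
$$
This coefficient is submultiplicative and at most one. It tends to zero exactly under consensus, and (10) bounds its dependence on $\theta$. ∎

### A. Semi-Periodic Defected Networks

**Corollary 2.** *Suppose that $\|\Phi(t+T,t)\|\le1/2$ for all $t$, and that $\delta[t]\equiv\delta$. Put $\xi=K\delta\log^m(T+1)$, with $K$ from Theorem 2. Then*
$$
\|\tilde\Phi(t+T,t)\|\le\tfrac12+\xi,\qquad \limsup_{t\to\infty}\|\tilde{\mathbf x}[t]-\mathbf x[t]\|\le2\xi .
$$

*Proof.* Apply Theorem 2 on $[t,t+T]$. It gives the first bound, and also
$$
\|\tilde{\mathbf x}[t+T]-\mathbf x[t+T]\|\le\xi+\tfrac12\|\tilde{\mathbf x}[t]-\mathbf x[t]\|,
$$
which implies the second. ∎

If every window of length $p$ is a DTG with parameters $\epsilon_0$ and $w$, then $\|\Phi(t+p,t)\|\le1-\epsilon_0w^p$ [1, Lemma 1]. We may take $T=p\lceil\epsilon_0^{-1}w^{-p}\rceil$, so that $\log(T+1)=O(p)$ when the other parameters are fixed. A sufficiently small relative error of order $p^{-m}$ then preserves both the time scale $T$ and the approximate location of the $\omega$-limit set. By comparison, the margin of [1, Theorem 6], which also allows new ties, is at most $\epsilon_0w^p/p$.

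## VII. Sharpness for Trust-Based Opinion Dynamics

Fix a structure and any trust matrix $\hat W$ that is positive exactly on the diagonal and on the arcs of $\mathcal G$. Outside $\mathcal S$, let $f_i(\mathcal N)=1$ for $\mathcal N\ne\emptyset$. A *layer* is one choice of all the sets $\mathcal N_i[t]$. An agent that listens only to itself is *idle*.

Let $\mathcal Q$ be a set of public agents of one chamber that induces a strongly connected subgraph. A *rotation* is a layer in which each agent on a directed cycle in $\mathcal Q$ listens only to its successor, while the rest of $\mathcal Q$ is idle. Rotations permute opinions. Every arc in $\mathcal Q$ lies on a cycle, so products of rotations form a group that is transitive on $\mathcal Q$.

**Lemma 4.** *The agents of $\mathcal Q$ can be arranged in a line $y_0,y_1,\dots$ such that, for consecutive agents $u,v$ in either order, each of the operations*
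$$
x_u\leftarrow x_v,\qquad x_u\leftarrow(1-q_0)x_u+q_0x_v
$$
*can be performed by rotations and one further layer, with no other net change in $\mathcal Q$. Here $q_0\in(0,1)$ depends only on $\hat W$ and the pair.*

*Proof.* Call two agents *linked* if some product of rotations brings their opinions to the two ends of an arc. This relation is invariant under rotations.

Suppose that $I\subsetneq\mathcal Q$ is strongly connected and has an ordering in which consecutive agents are linked. Rotations within $I$ are transitive on $I$, so this ordering can be made to end at any agent of $I$. Take a directed path that leaves $I$, visits distinct agents outside $I$, and returns to $I$. Make the ordering end at its first agent, and append the outside agents. The enlarged set is again strongly connected. Starting from one agent, we obtain an ordering of $\mathcal Q$.

Now bring the opinions of $u$ and $v$ to the ends of an arc $i\to j$. If $i$ holds the opinion of $u$, let $i$ listen to $\{j\}$ or to $\{i,j\}$. Otherwise, perform a rotation through this arc, except that $i$ listens to $\{i\}$ or to $\{i,j\}$. That layer equals the desired operation followed by the rotation. In both cases, finish by undoing the rotations. ∎

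**Theorem 4.** *Put $r=|\mathcal Q|$ if some agent of $\mathcal Q$ has an arc to a private agent of the same chamber, and $r=|\mathcal Q|-1$ otherwise. Suppose that $r\ge1$ and that $\delta[t]$ is nonincreasing. Let $\Delta_r=\limsup_t\delta[t]\log^rt$.*

*(i) If $\Delta_r=\infty$, some admissible AS TBFJ system with trust matrix $\hat W$ has a $\delta$-perturbation that is not AS.*

*(ii) If $\Delta_r>0$, some admissible AS TBFJ system with trust matrix $\hat W$ has an AS $\delta$-perturbation with a different $\omega$-limit set.*

*Proof.* If $r=|\mathcal Q|$, fix a private agent $h$ of the chamber that is joined in both directions to some $j\in\mathcal Q$. Agents other than $h$ and those of $\mathcal Q$ are always isolated. The remaining agents are idle unless stated otherwise.

*Step 1: nested transfers.* A *transfer of weight $q$ from $v$ to $u$* replaces $x_u$ by $(1-q)x_u+qx_v$. It may also overwrite $h$ and the agents strictly between $u$ and $v$ in the line.

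If $r=|\mathcal Q|-1$, Lemma 4 provides transfers of level $0$ between consecutive agents.

If $r=|\mathcal Q|$, we construct transfers of level $1$ between consecutive agents. In each of the following operations, rotations bring the required opinion to $j$ and return it afterwards.

1. Agent $h$ copies $x_v$.
2. By listening to $\{h,j\}$, agent $h$ performs $x_h\leftarrow(1-q_0)x_h+q_0x_u$ a total of $N_1$ times.
3. Both $h$ and $j$ listen to $\{h,j\}$, which gives $x_u\leftarrow(1-a)x_u+ax_h$.

Here $q_0,a\in(0,1)$ are determined by $\hat W$. The resulting weight is $q_1=a(1-q_0)^{N_1}$. Only in the third operation is a private agent heard by another agent, so Assumption 1 holds.

In both cases, a transfer of level $i$ spans one more position in the line than a transfer of level $i-1$. Let $z$ be the neighbor of $v$ on the side of $u$. First $z$ copies $v$. Then $N_i$ transfers of level $i-1$ are made from $u$ to $z$. Finally $x_z$ is copied along the line back to $u$. The weight is
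$$
q_i=(1-q_{i-1})^{N_i}.
$$

A transfer of level $r$ to $y_0$ needs a source one position beyond the end of the line. The source is read only in the first operation, by an agent $z_*\ne y_0$. Replace that operation by isolating $z_*$. We obtain a *round*, whose effect is
$$
x_{y_0}\leftarrow(1-q_r)x_{y_0}+q_rs_{z_*}.
$$
After a round, all agents of $\mathcal Q$ hold this value, and $h$ holds a convex combination of $s_{z_*}$ and the old $x_{y_0}$.

*Step 2: amplification of the error.* Let $\phi(q)=-\ln(1-q)$. For large $\ell$, choose $N_i=\lceil\ell/\phi(q_{i-1})\rceil$. Then $q_i=\Theta(e^{-\ell})$ and $N_i=O(\ell e^\ell)$ for $i\ge1$. A *block* consists of $N=\lceil1/q_r\rceil$ rounds. For large $\ell$ it has fewer than $e^{(r+2)\ell}$ layers.

In the layers that average with weight $q_0$, replace $q_0$ by $\tilde q_0=q_0\pm\delta q_0(1-q_0)$. This is a relative error of at most $\delta$. Each map $q_{i-1}\mapsto q_i$ is decreasing, so the sign can be chosen to give $\tilde q_r<q_r$.

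Put $b_i=|\ln(\tilde q_i/q_i)|$, so that $b_0\ge\delta(1-q_0)/2$. Since $\phi(q)/q$ is increasing,
$$
b_i=N_i\,|\phi(\tilde q_{i-1})-\phi(q_{i-1})|\ge\ell\,(1-e^{-b_{i-1}})\ge\tfrac\ell2\min\{1,b_{i-1}\}.
$$
For $\ell\ge2$, induction gives
$$
b_r\ge\min\big\{\ell/2,\ (\ell/2)^r\,\delta(1-q_0)/2\big\}. \tag{11}
$$

Choose large times $t_\nu$ with $t_{\nu+1}\ge2t_\nu$ and $\delta[t_\nu]\log^rt_\nu\to\Delta_r$. Take $\ell=(\ln t_\nu)/(r+3)$ and $\delta=\delta[t_\nu]$, and place the corresponding block in $[t_\nu/2,t_\nu)$. Since $\delta[t]$ is nonincreasing, this defines a $\delta$-perturbation.

*Step 3: proof of (i).* By (11), $b_r\to\infty$ along the blocks. Keep a subsequence such that $2e^{-b_r}\le2^{-\nu}$ in the $\nu$-th block, $\nu\ge1$.

Take $\mathbf s=\mathbf 0$. The transition matrix of a nominal block has norm at most $(1-q_r)^{N-1}\le1/2$, so the nominal system is AS. A perturbed block multiplies $x_{y_0}$ by
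$$
(1-\tilde q_r)^N\ge1-2\tilde q_r/q_r\ge1-2^{-\nu}.
$$
The product of these factors is positive, so the perturbed system is not AS.

*Step 4: proof of (ii).* Let $s_{z_*}=1$, let all other innate opinions be zero, and begin each block by isolating $y_0$ once. Every block now erases the initial state, so both systems are AS.

At each time, the opinions in $\mathcal Q$ are a permutation of those just before or just after one of the elementary operations above. Between these operations, $x_{y_0}$ increases through the block from $0$ to its final value, which all of $\mathcal Q$ then shares. Consequently,
$$
\limsup_t\ \min_{i\in\mathcal Q}x_i[t]=\lim_\nu\big(1-(1-q_r)^N\big)=1-e^{-1}.
$$
By (11), there is a $b>0$ with $b_r\ge b$ in all late blocks. The same reasoning gives
$$
\limsup_t\ \min_{i\in\mathcal Q}\tilde x_i[t]\le1-\exp(-e^{-b})<1-e^{-1}.
$$
These two numbers are the maxima of $\min_{i\in\mathcal Q}x_i$ over the two $\omega$-limit sets. The sets therefore differ. ∎

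**Corollary 3.** *(a) Suppose that $m\ge1$, and that the public agents of some chamber attaining the maximum in (2) induce a strongly connected subgraph. Let $\delta[t]$ be nonincreasing. Then:*

- *every $\delta$-perturbation of every admissible AS system is AS if and only if $\delta[t]=O(\log^{-m}t)$;*
- *every such perturbation has the nominal $\omega$-limit set if and only if $\delta[t]=o(\log^{-m}t)$.*

*(b) For any structure and any constant $\delta\in(0,1/2]$, every $\delta$-perturbation of every admissible AS system is AS if and only if $m=0$.*

*Proof.* Sufficiency in both parts is Theorem 3.

For necessity in (a), let $\mathcal Q$ be the public agents of the given chamber. If that chamber has a private agent, strong connectivity gives an arc from $\mathcal Q$ to one. Thus $r=m$ in either case, and Theorem 4 applies.

For necessity in (b), let $m\ge1$. Some chamber with at least two agents contains a public agent. If it is entirely public, take it as $\mathcal Q$. Otherwise, let $\mathcal Q$ be a single public agent with an arc to a private agent of the chamber. Then $r\ge1$, and Theorem 4(i) applies. ∎

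**Remark 3.** In the perturbed system of Theorem 4(i), the positive weights are bounded below and every round is a DTG. Infinitely many DTGs thus do not imply stability unless their lengths are restricted, so [1, Theorem 1] needs such a restriction. We have not used that theorem.

## VIII. Conclusion

We have related the robustness of admissible TVFJ systems under relative errors to one integer $m$, computed from the trust graph and its public agents:

1. Errors of size $O(\log^{-m}t)$ preserve *asymptotic stability*, with no assumption on the convergence rate.
2. Errors of size $o(\log^{-m}t)$ preserve the *$\omega$-limit set* of a stable system.
3. For $m\ge1$ and nonincreasing error bounds, both thresholds are *exact* when the public agents of a chamber attaining $m$ are strongly connected.
4. Errors of *constant size* always preserve stability if and only if $m=0$.

Three questions remain open. When the public agents of a chamber communicate only through private ones, we have not determined whether the exponent (2) is always attained. We do not claim that this exponent is optimal for consensus in Corollary 1. Finally, our constant $K$ grows rapidly with $n$, and its true dependence on the number of private agents matters for finite-time guarantees in large networks.
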